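\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The Core-Set Bound for Active Learning:\\ A Rare-Label Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Core-set active learning labels a subset that covers the data with small balls.
It rests on a theorem of Sener and Savarese, which bounds the loss on the whole
dataset in terms of the covering radius. Existing proofs estimate the expected
loss of the trained model at each point and then apply concentration to the
losses. They must therefore control how the subset and the model depend on the
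labels.

We give a proof that avoids both the estimate and the question of dependence.
Call a label \emph{rare} if it has small probability at its own input. A point
whose label is not rare has small loss, and rare labels are few. This gives the
original constants, for all subsets and models at once. We take the zero-loss
hypothesis in the form used by the original proof, namely zero conditional risk
at the selected points. With zero loss on the observed labels only, the
statement is known to be false, and we give a corrected bound for that case.
\end{abstract}

\section{Introduction}

Labels are costly, and active learning aims to spend them where they matter.
\citet{sener} proposed to spend them on a cover of the dataset. Their main
theorem concerns $n$ samples from $C$ classes, a $\lambda^l$-Lipschitz loss
bounded by $L$, and $\lambda^\eta$-Lipschitz class probabilities. It says that,
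with probability at least $1-\gamma$, a model with zero loss on a
$\delta$-cover has average loss at most
\[
\delta(\lambda^l+\lambda^\eta LC)+\sqrt{\frac{L^2\log(1/\gamma)}{2n}} .
\]
This is what reduces the choice of queries to the $k$-Center problem.

The original proof applies Hoeffding's inequality to the losses of the trained
model. These losses are not independent, since the model was fitted to some of
the labels. A complete argument conditions on what the learner has seen, checks
that the other labels keep their distribution, and bounds each conditional
expected loss by moving the label distribution and then the input to a selected
point. This leads to a question: \emph{does the model need to enter the
probabilistic argument at all?}

It does not. If the label of a point has probability greater than
$\lambda^\eta\delta$ there, then it is still a possible label at the selected
point nearby. The model has zero loss for it at the selected point, and so has
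loss at most $\lambda^l\delta$ at the original one. The remaining labels number
at most $C$, so their total probability is at most $C\lambda^\eta\delta$.
Counting how often they occur finishes the proof, and the count involves
neither the subset nor the model.

\section{Related Work}

We group earlier work by its relation to the proof. In short, our argument
differs in that $i)$ it computes no expected loss, $ii)$ it needs no lemma about
the selection rule, and $iii)$ a single event serves all subsets and models.

\medskip
\noindent\textbf{Proofs of the Core-Set Bound}
\citet[Theorem~1]{sener} bound the expected loss with a change-of-distribution
inequality from \citet{berlind}, and \citet{zheng} extend the result to partial
covers. The closest work to ours is \citet{equilbey}, which contains the
simplest complete proof we know. It keeps the steps of the original and adds a
lemma on the conditional distribution of the unqueried labels, valid for
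selection rules that read only queried labels. Its conclusion holds
conditionally on those labels, and it notes that $C$ can then be replaced by
$C/2$. We do not pursue these two refinements. The same paper gives a
deterministic ``cell bound'', which charges the full loss $L$ to points whose
label differs from that of the nearest selected point. Our split into two cases
has the same form. The difference is that our exceptional points are defined
without reference to the selected set.

\medskip
\noindent\textbf{The Zero-Loss Hypothesis}
\citet{equilbey} pointed out that the original proof uses zero conditional risk
and that zero training loss is not enough. He also removed the factor $C$ when
the selected points have deterministic labels. \citet{ayres} include a term for
label uncertainty at the selected points in a group-invariant version of the
bound. Section~\ref{sec:noise} is a variant of these observations.

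\medskip
\noindent\textbf{Unlikely Outcomes and Concentration}
Among $C$ outcomes, those of probability at most $t$ have total probability at
most $Ct$. This is a standard device in information theory \citep{han}, and
thresholding class probabilities is also the basis of set-valued classification
\citep{sadinle}. We have not seen it applied to the core-set bound. Our proof of
Theorem~\ref{thm:main} cites only the inequality of \citet{hoeffding}, which the
earlier proofs also use.

\section{Problem Definition}
\label{sec:def}

Let $(\mathcal X,\Delta)$ be a metric space, and let $(\x_i,y_i)$, for
$i\in[n]=\{1,\dots,n\}$, be i.i.d.\ samples in $\mathcal X\times[C]$. Write
$\eta_k(\x)=p(y=k\mid\x)$, and let $l(\x,k;\w)\in[0,L]$ be the loss of the model
with parameters $\w$. As in \citet{sener}, every $\eta_k$ is
$\lambda^\eta$-Lipschitz and every $l(\cdot,k;\w)$ is $\lambda^l$-Lipschitz.

A set $\s\subseteq[n]$ is a \emph{$\delta$-cover} if for each $i\in[n]$ there is
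a $j\in\s$ with $\Delta(\x_i,\x_j)\le\delta$. The least such $\delta$ is the
covering radius $\delta_\s$. The quantity to be bounded is the \emph{core-set
loss}
\[
\gap(\s,\w)=\left|\frac1n\sum_{i\in[n]}l(\x_i,y_i;\w)
-\frac1{|\s|}\sum_{j\in\s}l(\x_j,y_j;\w)\right|,
\]
in particular when $\w$ is the model $A_\s$ trained on $\s$. We fix
$\gamma\in(0,1)$ and put $\eps=\sqrt{\log(1/\gamma)/(2n)}$.

We say that $\w$ \emph{fits} $\s$ if
\begin{equation}
\label{eq:fit}
l(\x_j,k;\w)=0\qquad\text{whenever } j\in\s \text{ and } \eta_k(\x_j)>0 .
\end{equation}
\citet{sener} write their hypothesis as $l(\x_j,y_j;A_\s)=0$ on $\s$. Their
proof uses it to set $\sum_k\eta_k(\x_j)\,l(\x_j,k;A_\s)$ to zero, which is
exactly \eqref{eq:fit}. This is also hypothesis (H4) of \citet{equilbey}. When
the selected points have deterministic labels, \eqref{eq:fit} is the same as
zero training loss. In general it is stronger, and the theorem is false without
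it (Section~\ref{sec:noise}).

\section{Method}

\subsection{Core-Set Loss as a Count of Rare Labels}

We first state the bound of \citet{sener} in the form that our proof gives.

\begin{theorem}
\label{thm:main}
Let $\delta\ge0$ be a constant or a measurable function of the inputs
$\x_1,\dots,\x_n$. With probability at least $1-\gamma$, every $\delta$-cover
$\s$ and every $\w$ that fits $\s$ satisfy
\begin{equation}
\label{eq:main}
\gap(\s,\w)\le\delta(\lambda^l+\lambda^\eta LC)
+\sqrt{\frac{L^2\log(1/\gamma)}{2n}} .
\end{equation}
\end{theorem}

For a given set $\s$, the radius $\delta_\s$ is a function of the inputs, so the
original theorem is the case $\delta=\delta_\s$ and $\w=A_\s$. (The constant
printed there as $\lambda^\mu$ is $\lambda^\eta$.) The proof is in
Appendix~\ref{app:main} and uses nothing from the rest of this section. It calls
a sample \emph{rare} when $\eta_{y_i}(\x_i)\le\lambda^\eta\delta$, and shows that
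\begin{equation}
\label{eq:count}
\gap(\s,\w)\le\lambda^l\delta+L\cdot(\text{fraction of rare samples}).
\end{equation}
Informally, each term of \eqref{eq:main} can be read off from
\eqref{eq:count}. An ordinary sample costs at most $\lambda^l\delta$. A rare one
costs at most $L$ and occurs with probability at most $C\lambda^\eta\delta$. The
square root is the fluctuation of a count of independent events.

The right side of \eqref{eq:count} contains neither $\s$ nor $\w$. This is why
no assumption on selection or training is needed. For a given $\delta$, both may
depend on all $n$ labels, as they do when a labelled dataset is pruned.

\subsection{Radii Chosen from the Labels}

If $\s$ is chosen after seeing labels, one may want the bound at the realized
radius $\delta_\s$, which then depends on the labels too. Inequality
\eqref{eq:count} covers this case as well, provided that the count is controlled
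at all thresholds together.

\begin{theorem}
\label{thm:all}
With probability at least $1-\gamma$, inequality \eqref{eq:main} holds for every
$\delta\ge0$, every $\delta$-cover $\s$ and every $\w$ that fits $\s$.
\end{theorem}

For this extension, Appendix~\ref{app:all} replaces Hoeffding's inequality by
the deeper Dvoretzky--Kiefer--Wolfowitz--Massart inequality. That tool is needed
only for the constant. The same appendix obtains the statement from Markov's
inequality and the AM--GM inequality, with the square root multiplied by
$\sqrt2$.

\subsection{Core-Sets with Noisy Labels}
\label{sec:noise}

Suppose now that the loss vanishes only at the observed labels of $\s$. Then
\eqref{eq:main} can fail, as \citet{equilbey} observed, and we include an example
for completeness. Let $\mathcal X$ be a single point, with two labels of
probabilities $1-\nu$ and $\nu$, where $0<\nu<1/2$. Let a model be a predicted
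label, use the $0$--$1$ loss, and take $\s=\{1\}$ and $A_\s=y_1$. The training
loss is zero, $L=1$ and $\delta=0$. As $n\to\infty$, the core-set loss tends
almost surely to $\nu$ if $y_1$ is the likelier label, and to $1-\nu$ otherwise.
The right side of \eqref{eq:main} tends to zero.

A noise term is thus unavoidable, and the same counting argument supplies one.

\begin{proposition}
\label{prop:noise}
Fix $\delta,\nu\ge0$ with $\nu+\lambda^\eta\delta<1/2$. With probability at
least $1-\gamma$,
\[
\gap(\s,\w)\le\delta(\lambda^l+\lambda^\eta L)+L\nu+L\eps
\]
for every $\delta$-cover $\s$ and every $\w$ such that $l(\x_j,y_j;\w)=0$ and
$\eta_{y_j}(\x_j)\ge1-\nu$ for all $j\in\s$.
\end{proposition}

The proof is in Appendix~\ref{app:noise}. In the example, these hypotheses hold
with probability $1-\nu>1/2$, and the core-set loss then tends to $L\nu$. So for
$\gamma\le1/2$ the term $L\nu$ cannot be reduced.

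\section{Conclusion}

The core-set bound follows from one observation: a model that fits a cover can
have large loss only where the label is unlikely. Whether a label is unlikely is
a property of the sample alone. The expected-loss calculation and the analysis
of the selection rule can therefore be dropped, and the bound holds for all
subsets and models with its original constants.

\appendix

\section{Proof for Theorem~\ref{thm:main}}
\label{app:main}

We use the inequality of \citet{hoeffding} in the following form. If $n$
independent events each have probability at most $p$, then with probability at
least $1-e^{-2n\eps^2}=1-\gamma$, the fraction of them that occur is at most
$p+\eps$.

\begin{proof}
Fix the inputs, so that $\delta$ is fixed and the labels are independent. Call
$i$ \emph{rare} if $\eta_{y_i}(\x_i)\le\lambda^\eta\delta$. At most $C$ values of
$y_i$ make $i$ rare, and each has probability at most $\lambda^\eta\delta$. By
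Hoeffding's inequality, with probability at least $1-\gamma$ the fraction of
rare $i$ is at most $C\lambda^\eta\delta+\eps$.

Let $\s$ be a $\delta$-cover and let $\w$ fit $\s$. If $i$ is not rare, take
$j\in\s$ with $\Delta(\x_i,\x_j)\le\delta$. Then
\[
\eta_{y_i}(\x_j)\ge\eta_{y_i}(\x_i)-\lambda^\eta\delta>0,
\quad\text{so}\quad l(\x_j,y_i;\w)=0,
\quad\text{so}\quad l(\x_i,y_i;\w)\le\lambda^l\delta .
\]
If $i$ is rare, its loss is at most $L$. Almost surely every sample has
$\eta_{y_j}(\x_j)>0$, so the losses on $\s$ are zero by \eqref{eq:fit}.
Averaging over $i$ gives \eqref{eq:count}, and hence
$\gap(\s,\w)\le\lambda^l\delta+L(C\lambda^\eta\delta+\eps)$, which is
\eqref{eq:main}.
\end{proof}

\section{Proof for Theorem~\ref{thm:all}}
\label{app:all}

We use the one-sided Dvoretzky--Kiefer--Wolfowitz--Massart inequality. If $F_n$
is the empirical distribution function of $n$ i.i.d.\ real variables with
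distribution function $F$, then
\[
\Pr\Big[\sup_t\big(F_n(t)-F(t)\big)>\eps\Big]\le e^{-2n\eps^2}=\gamma .
\]
This is due to \citet{massart} for $\gamma\le1/2$ and to
\citet[Corollary~2]{reeve} for all $\gamma$.

\begin{proof}
Apply the inequality to $u_i=\eta_{y_i}(\x_i)$. Counting labels as in
Appendix~\ref{app:main} gives $F(t)\le Ct$ for $t\ge0$. So with probability at
least $1-\gamma$, we have $F_n(t)\le Ct+\eps$ for all $t\ge0$. On the almost sure
event that every $u_i$ is positive, the derivation of \eqref{eq:count} is valid
for every $\delta$, and the fraction of rare samples is
$F_n(\lambda^\eta\delta)$.
\end{proof}

\noindent\textbf{An elementary substitute.}
Let $a=\sqrt2\,\eps$. We show directly that, with probability at least
$1-\gamma$, we have $F_n(t)\le Ct+a$ for all $t\ge0$. The product used below is
modelled on the martingale of \citet{reeve}. We may assume $a<1$. Put
$q_i=Cu_i/(Cu_i+a)$. Given $\x_i$, the mean of $1/u_i$ is the number of labels
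of positive probability, which is at most $C$. By independence,
\[
E\Big[\prod_i q_i^{-1}\Big]=\prod_i E\Big[1+\frac{a}{Cu_i}\Big]\le(1+a)^n .
\]
If $F_n(t)>Ct+a$ for some $t\ge0$, then
$\frac1n\sum_i(1-q_i)\ge F_n(t)\,\frac{a}{Ct+a}>a$, and the AM--GM inequality
gives $\prod_i q_i<(1-a)^n$. By Markov's inequality, this has probability at
most $(1+a)^n(1-a)^n\le e^{-na^2}=\gamma$.

\section{Proof for Proposition~\ref{prop:noise}}
\label{app:noise}

\begin{proof}
Put $\tau=\nu+\lambda^\eta\delta<1/2$. Call $i$ \emph{exceptional} if
$\eta_k(\x_i)\ge1-\tau$ for some $k\ne y_i$. Given $\x_i$, at most one label has
probability at least $1-\tau$, and $y_i$ differs from such a label with
probability at most $\tau$. By Hoeffding's inequality, with probability at least
$1-\gamma$ the fraction of exceptional $i$ is at most $\tau+\eps$.

If $i$ is not exceptional, take $j\in\s$ with $\Delta(\x_i,\x_j)\le\delta$. Then
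$\eta_{y_j}(\x_i)\ge\eta_{y_j}(\x_j)-\lambda^\eta\delta\ge1-\tau$, which forces
$y_i=y_j$. Hence
$l(\x_i,y_i;\w)\le l(\x_j,y_j;\w)+\lambda^l\delta=\lambda^l\delta$. The other
losses are at most $L$ and the losses on $\s$ are zero, so
$\gap(\s,\w)\le\lambda^l\delta+L(\tau+\eps)$.
\end{proof}

\end{document}
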